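# The Necessary Part of Strong Faithfulness Is Probable in Every Dimension: Linear Gaussian Models without Latent Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether manipulation effects can be inferred from observational data with worst case error bounds depends on what is added to the Markov assumption. The standard additions are strengthened forms of Faithfulness. Zhang and Spirtes [2003] suggested that these are close to necessary, yet they can be very improbable when there are many variables [Uhler et al. 2013]. We resolve this tension for linear Gaussian models without latent confounders. We characterize the assumptions under which a procedure that may answer "no conclusion" can be uniformly consistent and still reach the usual conclusions in the limit. One explicit assumption of this kind, indexed by a constant $k$, fails with probability at most $60k$ when the coefficients are independent and either uniform on $[-1,1]$ or centered Gaussian. The bound holds for every causal graph, whatever the number of variables. We also give a polynomial time check for a graph proposed by any algorithm from a pilot sample. With polynomially many observations, and with probabilities averaged over random coefficients, the check rarely accepts an incorrect graph. It also rarely rejects the true graph, however dense, provided that the coefficients range over intervals that are not too short and no variable is nearly determined by the others.

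## 1 INTRODUCTION

### 1.1 CAUSAL INFERENCE

Constraint-based algorithms infer a Markov equivalence class of directed acyclic graphs (DAGs) from conditional independence relations, and then estimate the effects that the class identifies [Spirtes et al. 2000]. Under the Markov and Faithfulness assumptions they are pointwise consistent, but uniform consistency is unattainable [Robins et al. 2003].

Zhang and Spirtes [2003] restored uniform consistency by strengthening Faithfulness in two ways. Write $\rho_{ab.C}$ for the partial correlation of $a$ and $b$ given $C$.

- **$\lambda$-Strong-Faithfulness** requires $|\rho_{ab.C}|>\lambda$ whenever $a$ and $b$ are d-connected given $C$.
- The **$k$-Constraint** requires $|\rho_{ab.C}|\ge k|\mu_{ab}|$ for all $C$, where $\mu_{ab}$ is the standardized coefficient of the arrow between $a$ and $b$.

Kalisch and Bühlmann [2007] carried the first assumption to high dimensions. Uhler et al. [2013] then showed that it can exclude nearly all of the parameter space of a large graph. Spirtes and Zhang [2014] weakened the second to **$k$-Triangle-Faithfulness**, which imposes the inequality only when $a$ and $b$ lie in a triangle whose third vertex is a collider in $C$ or a non-collider outside $C$. They left open whether such a weakening is substantially more probable. Recent work determines interval lengths under this assumption [Zhao 2026], and controls false positives under another faithfulness condition [Jahn et al. 2026].

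If these assumptions were close to necessary, reliable inference in large systems would rest on an improbable premise. We show that it need not. A near-violation of Faithfulness forces an error only if the distribution also looks strongly faithful to a wrong graph. The probability of this event has a bound that involves neither the graph nor the number of variables (Theorem 1). Excluding the event is sufficient for uniform consistency (Theorem 2) and, up to the choice of tolerances, necessary (Theorem 3). Nor is strong faithfulness needed to confirm a graph once it has been proposed (Theorem 4).

The distinction between detectable and undetectable violations is due to Ramsey et al. [2006] and Zhang and Spirtes [2008]. Our contribution is to measure the undetectable part.

Throughout we assume causal sufficiency. A **model** consists of a DAG $G$ over a set $\mathbf O$ of $p\ge3$ variables and equations

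$$X_v=\sum_{u\to v}\beta_{uv}X_u+e_v,$$

with independent centered Gaussian errors of positive variance. Its covariance matrix is $\Sigma$. Arrows may be arbitrarily weak, and Faithfulness is not assumed.

### 1.2 CONSISTENCY OF PROCEDURES

A **causal order** of a DAG is an ordering of the variables in which all arrows point forward. A **procedure** takes $n$ i.i.d. observations and returns either the Markov equivalence class of a DAG $H$ or "no conclusion". Since weak arrows may escape detection, we ask for the following kind of correctness.

**Definition 1 (correctness)** *$H$ is correct for $G$ if every causal order of $G$ is a causal order of some DAG Markov equivalent to $H$.*

A causal order and $\Sigma$ together determine all the equations, by regression of each variable on its predecessors. Correctness is therefore enough for inference about manipulations (section 2.5).

A path $a - c - b$ is an **unshielded triple** if $a$ and $b$ are not adjacent. Two DAGs are Markov equivalent exactly when they have the same adjacencies and the same unshielded colliders [Verma, Pearl 1990]. We say that $C\subseteq\mathbf O\setminus\{a,b\}$ **leaves a short path** between $a$ and $b$ if they are adjacent, or if there is an unshielded triple $a-c-b$ in which $c$ is a collider in $C$ or a non-collider outside $C$.

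**Definition 2 (support)** *$\Sigma$ $(\lambda,J,\epsilon)$-supports $H$ if*

*(S1) $|\rho_{ab.C}|\le\epsilon$ whenever $C$ d-separates $a$ and $b$ in $H$;*

*(S2) $|\rho_{ab.C}|\ge\lambda$ whenever $C$ leaves a short path between $a$ and $b$ in $H$;*

*(S3) $\mathrm{var}(v\mid \mathbf O\setminus\{v\})\ge J\,\mathrm{var}(v)$ for every $v$.*

Support depends only on the distribution and on the equivalence class of $H$. Condition (S2) is essentially the restricted strong faithfulness of Uhler et al. [2013], and a variance bound like (S3) is used by Spirtes and Zhang [2014]. Here both are checked against the data. Any distribution Markov and faithful to $H$ $(\lambda,J,0)$-supports $H$ for some positive $\lambda$ and $J$.

**Definition 3 (uniform consistency, completeness)** *A procedure is uniformly consistent over a set $\mathcal A$ of models if the supremum over $\mathcal A$ of its probability of returning an incorrect graph tends to $0$. It is complete if, whenever $\Sigma$ $(\lambda,J,0)$-supports $H$ for some $\lambda,J>0$, it returns the class of $H$ with probability tending to $1$.*

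Completeness asks for the conclusions that the usual algorithms reach in the limit.

## 2 UNIFORM CONSISTENCY WITH LESS FAITHFULNESS

### 2.1 TWO CANONICAL CASES

All error variances in this section equal $1$.

Take first the triangle $1\to2\to3$, $1\to3$. If $\beta_{13}=-\beta_{12}\beta_{23}\neq0$, the distribution is faithful to $1\to2\leftarrow3$. Nothing in the data reveals the cancellation, and every complete procedure eventually errs.

Take next a graph with an arrow $a\to b$ and paths $a\to d_i\to b$ for $i=1,\dots,p-2$. Let

$$\beta_{ab}\in[-1,-0.99],\qquad \beta_{ad_i}\in[0.99,1],\qquad \beta_{d_ib}\in(2/3)^i\,[0.99,1].$$

Starting from $-\beta_{ab}$, subtract each product $\beta_{ad_i}\beta_{d_ib}$ in turn, provided the remainder stays nonnegative. By induction the remainder after step $i$ is at most $(2/3)^i$. Let $C$ contain the $d_i$ whose products were skipped. Then $d_1\notin C$ and $|\rho_{ab.C}|\le(2/3)^{p-2}$. Also $\mathrm{var}(b)<3$, so $|\mu_{ab}|>1/2$. Hence all three assumptions of section 1.1 fail for *every* choice of coefficients in these intervals, unless their constant is below $2(2/3)^{p-2}$.

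The second case suggests a general principle. Near-cancellations become likely because there are many conditioning sets. But when they are crowded together, some partial correlation tends to fall between $\epsilon$ and $\lambda$, where it can be seen. A cancellation that misleads must be isolated, and isolated cancellations occupy little volume.

### 2.2 $k$-NON-DECEPTION

**Definition 4 ($k$-Non-Deception)** *A model with graph $G$ is $(\lambda,J,\epsilon)$-deceptive if its covariance matrix $(\lambda,J,\epsilon)$-supports a DAG that is incorrect for $G$. For $0<k\le1$, the model satisfies $k$-Non-Deception if it is not $(\lambda,J,k\lambda^3J^2)$-deceptive for any $\lambda,J\in\{1/2,1/4,1/8,\dots\}$.*

Each assumption of section 1.1, taken with constant $k$, implies $k$-Non-Deception. Suppose that $\Sigma$ $(\lambda,J,\epsilon)$-supports an incorrect $H$. By (S2) every adjacency of $H$ is an adjacency of $G$. So some unshielded triple $a-c-b$ of $H$ is a collider in exactly one of the two graphs. Let $b$ follow $a$ in a causal order of $G$. The other predecessors of $b$ leave a short path between $a$ and $b$ in $H$, so (S2) and (S3) give $|\mu_{ab}|\ge\lambda\sqrt J$. A set that d-separates $a$ and $b$ in $H$ has $|\rho_{ab.C}|\le\epsilon$, and all three assumptions apply to that set. Each of them forces $\epsilon\ge k\lambda\sqrt J>k\lambda^3J^2$.

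We assess the new assumption under the following priors.

**Definition 5 ($\sigma$-spread prior)** *Let $0<\sigma\le1$. Fix a DAG and its error variances. Draw the coefficients independently, each uniformly from its own nondegenerate interval $I$, where $\mathrm{length}(I)\ge\sigma\max_{x\in I}|x|$. Any mixture of such distributions is a $\sigma$-spread prior.*

With $\sigma=1$ this includes the uniform prior on $[-1,1]$ studied by Uhler et al. [2013]. It also includes centered Gaussian coefficients of arbitrary variances, since these are mixtures of centered uniform distributions. Small $\sigma$ covers an adversarially chosen model whose coefficients are perturbed by a small percentage, as in smoothed analysis [Spielman, Teng 2004]. The intervals in the second canonical case have $\sigma=0.01$.

**Theorem 1** *For any number of variables, any $\sigma$-spread prior, any $\lambda,J\in(0,1]$ and any $\epsilon\ge0$,*

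$$\Pr\big(\text{the model is }(\lambda,J,\epsilon)\text{-deceptive}\big)\le\frac{24\,\epsilon}{\sigma\lambda^2J^{3/2}}.$$

*Consequently $k$-Non-Deception holds with probability at least $1-60k/\sigma$.*

The proofs of all theorems are in the appendix.

The linear dependence on $\epsilon$ cannot be improved. In the triangle with coefficients uniform on $[-1,1]$, consider the event that $\beta_{12},\beta_{23}\in[1/2,3/4]$ and $|\beta_{13}+\beta_{12}\beta_{23}|\le\epsilon$. For small $\epsilon$ it has probability $\epsilon/64$, and its models are deceptive for suitable fixed $\lambda$ and $J$.

### 2.3 SUFFICIENCY AND NECESSITY

Let $\hat\Sigma$ be the sample second moment matrix. For an error level $\alpha$ put

$$\eta=\frac{\sqrt p+\sqrt{2\log(2/\alpha)}}{\sqrt n}.$$

**Procedure A.** Return the class of $H$ if $\hat\Sigma$ $(2\lambda,2J,3\eta)$-supports $H$ for some $\lambda,J\in\{1/2,1/4,\dots\}$ with $6\eta\le k\lambda^3J^2$. If there is no such $H$, return "no conclusion".

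At most one class qualifies, by Lemma 2(a) of the appendix.

**Theorem 2** *For every model and every $n$, both of the following hold on an event of probability at least $1-\alpha$.*

*(i) If the model satisfies $k$-Non-Deception, Procedure A does not return an incorrect graph.*

*(ii) If $\Sigma$ $(3\lambda,4J,0)$-supports $H$ for some $\lambda,J\in\{1/2,1/4,\dots\}$ with $6\eta\le k\lambda^3J^2$, Procedure A returns the class of $H$.*

*In particular, for fixed $\mathbf O$ and $\alpha=1/n$, the procedure is complete, and is uniformly consistent under $k$-Non-Deception.*

For fixed $k,\lambda,J,\alpha$, the sample size required in (ii) is linear in $p$. The next theorem shows that only the choice of the tolerance $k\lambda^3J^2$ could be relaxed.

**Theorem 3** *Let $\mathcal A$ be any set of standardized models over a fixed $\mathbf O$. There is a complete procedure that is uniformly consistent over $\mathcal A$ if and only if, for all $\lambda,J\in(0,1]$, there is an $\epsilon>0$ such that $\mathcal A$ contains no $(\lambda,J,\epsilon)$-deceptive model.*

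### 2.4 CHECKING THE OUTPUT OF ANY ALGORITHM

Procedure A examines all conditioning sets, and it stays silent unless (S2) holds with a visible margin. For a dense graph this is demanding. We now show that polynomially many of the inequalities suffice, if the graph is proposed from a small part of the sample.

For each non-adjacent pair $x,y$ in $H$, fix an inclusion-minimal d-separating set $C_{xy}$, by a rule that depends only on the equivalence class. Let $P(v)$ be the set of variables that are parents of $v$ in every DAG equivalent to $H$. These sets can be computed in polynomial time [Dor, Tarsi 1992, Meek 1995, Tian et al. 1998].

**Definition 6 (brief support)** *$\Sigma$ briefly $(\lambda,J,\epsilon)$-supports $H$ if (S3) holds, $|\rho_{xy.C_{xy}}|\le\epsilon$ for all non-adjacent $x,y$, and (S2) holds for every conditioning set obtained from some $C_{xy}$ or $P(v)$ by deleting at most one variable and adding at most one.*

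At most $p^6$ instances of (S2) are involved.

**Procedure B.** Run any algorithm on the first $m$ observations to obtain a DAG $H$. Return its class if $\hat\Sigma$, computed from all $n$ observations, briefly $(2\lambda,2J,3\eta)$-supports $H$. Otherwise return "no conclusion".

**Theorem 4** *Given $p$, $m$ and $\alpha,\sigma,\ell,J\in(0,1]$, one can choose $\lambda$ and $n$, with $1/\lambda$ and $n$ bounded by a fixed polynomial in $p,m,1/\alpha,1/\sigma,1/\ell,1/J$, so that the following hold for every proposing algorithm. Probabilities are over both the coefficients and the sample.*

*(i) Under every $\sigma$-spread prior, Procedure B returns an incorrect graph with probability at most $2\alpha$.*

*(ii) Let $G$ be any DAG, with unit error variances and with coefficients drawn independently and uniformly from subintervals of $[-1,1]$ of length at least $\ell$. The probability that the algorithm proposes a DAG equivalent to $G$, that $\Sigma$ satisfies (S3) with constant $4J$, and that the proposal is nevertheless rejected, is at most $2\alpha$.*

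Neither part assumes sparsity or any form of Faithfulness.

The variance condition in (ii) can be met on every graph. Let the coefficients be uniform on $[-p^{-1/2},p^{-1/2}]$. Induction along a causal order gives $E\,\mathrm{var}(v)\le3/2$. Moreover $\mathrm{var}(v\mid\mathbf O\setminus\{v\})=(1+\sum_w\beta_{vw}^2)^{-1}\ge1/2$. By Markov's inequality, (S3) holds with constant $\alpha/(3p)$ with probability at least $1-\alpha$.

### 2.5 CONFIDENCE REGIONS

Let $\theta(\pi,\Sigma)$ be a direct or total effect in the model with causal order $\pi$ and covariance matrix $\Sigma$. If the procedure returns $H$, retain the causal orders of all DAGs equivalent to $H$. Otherwise retain all orders. Report

$$\big\{\theta(\pi,\Sigma'):\ \pi\text{ retained},\ (1-\eta)^2\Sigma'\preceq\hat\Sigma\preceq(1+\eta)^2\Sigma'\big\},$$

or the whole line if $\eta>1/6$.

With Procedure A, this region covers the true effect with probability at least $1-\alpha$, for every $n$ and every model satisfying $k$-Non-Deception. Indeed, on the event used to prove Theorem 2, the true order and the true covariance matrix both qualify. The coverage is simultaneous over all effects. With Procedure B, the coverage averaged over any $\sigma$-spread prior is at least $1-2\alpha$.

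Suppose that the model is faithful and its equivalence class identifies the effect. For large $n$, on the same event, all orders retained by Procedure A give the same value at $\Sigma$. Since $\theta(\pi,\cdot)$ is smooth, the region then has diameter $O(n^{-1/2})$.

## 3 DISCUSSION

### 3.1 LIMITS OF THE RESULTS

Causal sufficiency is essential to our proofs, which identify a structural coefficient with a coefficient in the regression on all predecessors. We make no claim about latent confounders. Gaussianity plays no role in Theorem 1, which concerns only covariance matrices.

Theorem 1 bounds the probability of being misled, and does not bound the probability of "no conclusion". Theorem 4 shows that a true proposal is usually confirmed, but it supplies no method for finding one. Its polynomial has high degree, which we have not tried to reduce.

### 3.2 SOME REFLECTION ON NECESSITY

Zhang and Spirtes [2003] observed that, for each graph and each absolutely continuous prior, some $\lambda$ makes strong faithfulness probable. Theorem 1 reverses the quantifiers for the part that is needed: one $k$ serves all graphs, of all sizes, under all $\sigma$-spread priors. In the second canonical case the earlier assumptions need an exponentially small constant to have any probability at all. Measured in this way, they are exponentially far from necessary.

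The proofs borrow several ideas. Avoiding a union bound by moving a single coordinate is familiar from the isolation lemma [Mulmuley et al. 1987] and its smoothed versions [Beier, Vöcking 2006]. Lemma 2(b) adapts the sink elimination of Dor and Tarsi [1992]. The necessity argument is the limiting argument of Robins et al. [2003]. Limiting the information used to select a graph appears, for other guarantees, in Gradu et al. [2025] and Zhao [2026].

### References

Beier, R., and B. Vöcking (2006). Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing* 35.

Carbery, A., and J. Wright (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters* 8.

Davidson, K., and S. Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1.

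Dor, D., and M. Tarsi (1992). A simple algorithm to construct a consistent extension of a partially oriented graph. UCLA Technical Report R-185.

Gradu, P., T. Zrnic, Y. Wang, and M. Jordan (2025). Valid inference after causal discovery. *Journal of the American Statistical Association* 120.

Jahn, E., V. Chandrasekaran, F. Eberhardt, and L. Schulman (2026). Causal discovery with false positive error control. arXiv:2611.25376.

Kalisch, M., and P. Bühlmann (2007). Estimating high-dimensional directed acyclic graphs with the PC-algorithm. *Journal of Machine Learning Research* 8.

Meek, C. (1995). Causal inference and causal explanation with background knowledge. *UAI*.

Mulmuley, K., U. Vazirani, and V. Vazirani (1987). Matching is as easy as matrix inversion. *Combinatorica* 7.

Ramsey, J., J. Zhang, and P. Spirtes (2006). Adjacency-faithfulness and conservative causal inference. *UAI*.

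Robins, J., R. Scheines, P. Spirtes, and L. Wasserman (2003). Uniform consistency in causal inference. *Biometrika* 90.

Spielman, D., and S.-H. Teng (2004). Smoothed analysis of algorithms. *Journal of the ACM* 51.

Spirtes, P., C. Glymour, and R. Scheines (2000). *Causation, Prediction, and Search*, 2nd ed. MIT Press.

Spirtes, P., and J. Zhang (2014). A uniformly consistent estimator of causal effects under the $k$-Triangle-Faithfulness assumption. *Statistical Science* 29.

Tian, J., A. Paz, and J. Pearl (1998). Finding minimal d-separators. UCLA Technical Report R-254.

Uhler, C., G. Raskutti, P. Bühlmann, and B. Yu (2013). Geometry of the faithfulness assumption in causal inference. *Annals of Statistics* 41.

Verma, T., and J. Pearl (1990). Equivalence and synthesis of causal models. *UAI*.

Zhang, J., and P. Spirtes (2003). Strong faithfulness and uniform consistency in causal inference. *UAI*. arXiv:1212.2506.

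Zhang, J., and P. Spirtes (2008). Detection of unfaithfulness and robust causal inference. *Minds and Machines* 18.

Zhao, R. (2026). How long must an honest confidence interval be after causal discovery? Benign and malignant weak edges. arXiv:2611.30256.

### Appendix

We write $C+u$ and $C-u$ for adding and deleting a variable. For $\eta<1$, call $\Sigma'$ **$\eta$-close** to $\Sigma$ if $(1-\eta)^2\Sigma\preceq\Sigma'\preceq(1+\eta)^2\Sigma$.

**Lemma 1**

(a) If $\Sigma'$ is $\eta$-close to $\Sigma$ and $\eta\le1/6$, corresponding absolute partial correlations differ by at most $3\eta$. The ratios $\mathrm{var}(v\mid\mathbf O-v)/\mathrm{var}(v)$ differ by a factor of at most $2$.

(b) Let $W$ be a linear combination of predecessors of $b$ in a causal order, with $\mathrm{sd}(W)\le\eta\,\mathrm{sd}(e_b)$. Adding $W$ to the equation of $b$ gives a covariance matrix that is $\eta$-close to the original.

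**Proof** (a) A conditional variance is a minimum of variances of linear combinations, so conditional variances obey the same two-sided bounds. Put $\kappa=(1+\eta)/(1-\eta)$. Since $\kappa^2<2$, the second claim follows.

Rescale $a$ and $b$ so that under $\Sigma'$ they have unit variance given $C$ and partial correlation $\rho'\ge0$. Then

$$\frac{1+\rho'}{1-\rho'}=\frac{\mathrm{var}'(X_a+X_b\mid C)}{\mathrm{var}'(X_a-X_b\mid C)}\le\kappa^2\,\frac{\mathrm{var}(X_a+X_b\mid C)}{\mathrm{var}(X_a-X_b\mid C)}\le\kappa^2\,\frac{1+|\rho|}{1-|\rho|}.$$

So $\operatorname{artanh}|\rho'|-\operatorname{artanh}|\rho|\le\log\kappa\le3\eta$. The same holds with the two matrices exchanged, and $\operatorname{artanh}$ has derivative at least $1$.

(b) Write a linear combination of the variables as $Y=\sum_vy_ve_v$. The change replaces it by $Y+y_bW$, and $\mathrm{sd}(y_bW)\le\eta\,|y_b|\,\mathrm{sd}(e_b)\le\eta\,\mathrm{sd}(Y)$. **Q.E.D**

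**Lemma 2**

(a) If two DAGs are not equivalent, some $\rho_{ab.C}$ falls under (S1) for one and under (S2) for the other.

(b) Suppose that $\pi$ is not a causal order of any DAG equivalent to $H$. Then $\pi$ has an initial segment $R$, with last element $b$, that contains either

- (I) an unshielded collider $a\to c\leftarrow b$ of $H$, or
- (II) an unshielded non-collider $x-b-y$ of $H$.

Moreover $C_{vw}\subseteq R$ for all non-adjacent $v,w\in R$, and $P(v)\subseteq R$ for all $v\in R$.

**Proof** (a) If a pair is adjacent in only one graph, take a set that d-separates it in the other. Otherwise some unshielded triple is a collider in only one graph. A set that d-separates its endpoints in one graph then leaves a short path in the other.

(b) Orient the adjacencies of $H$ according to $\pi$, obtaining $H_\pi$. This DAG is not equivalent to $H$, so some unshielded triple is a collider in exactly one of them. Choose such a triple whose $\pi$-last vertex $b$ is as late as possible, and let $R$ end at $b$. If $b$ is an endpoint, the triple is a non-collider in $H_\pi$, which gives (I). If $b$ is the middle vertex, it is a collider in $H_\pi$, which gives (II).

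Let $H'$ agree with $H$ on arrows within $R$ and with $H_\pi$ on all other arrows. It is acyclic, and no arrow enters $R$ from outside. An unshielded triple within $R$ has the same collider status in $H'$ as in $H$. Any other unshielded triple is a collider in $H'$ exactly when its middle vertex is $\pi$-last. Its status is thus the same as in $H_\pi$, and so, by the choice of $b$, the same as in $H$. Hence $H'$ is equivalent to $H$, and $P(v)\subseteq R$ for $v\in R$.

Finally, a minimal d-separator of two vertices consists of ancestors of those vertices [Tian et al. 1998]. Applied in $H'$, this gives $C_{vw}\subseteq R$. **Q.E.D**

The use of $R$ is that a change in the equation of $b$ affects no other variable in $R$. Given a causal order and a variable $b$, we use **natural units**, in which $e_b$ and every predecessor of $b$ have variance $1$. These units do not depend on the coefficients of arrows into $b$. Support and the interval condition of Definition 5 are unaffected by a change of units.

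**Lemma 3** Let $u$ precede $b$ in a causal order. Vary $\beta=\beta_{ub}$, in natural units, with all other parameters fixed. Suppose that all variables named below, other than $b$, precede $b$. Consider the set of $\beta$ at which (S3) and the stated inequalities hold.

(i) For $|\rho_{ab.C}|\le\epsilon$ and $|\rho_{au.C}|\ge\lambda$, its measure is at most $2\epsilon/(\lambda J^{3/2})$. Here $a=u$ is allowed, with $\rho_{uu.C}=1$.

(ii) For $|\rho_{uz.C+b}|\le\epsilon$ and $|\rho_{bz.C+u}|\ge\lambda$, its measure is at most $2\epsilon/(\lambda J^{3/2})$.

(iii) For $|\rho_{xy.C+b}|\le\epsilon$ and $|\rho_{xy.C+u}|\ge\lambda$, its measure is at most $4\sqrt{\epsilon/(\lambda J^3)}$.

**Proof** Increasing $\beta$ by $t$ adds $tX_u$ to $X_b$ and leaves the predecessors of $b$ unchanged. Where (S3) holds, conditional variances of predecessors lie in $[J,1]$, and $\mathrm{var}(b)\le\mathrm{var}(e_b)/J=1/J$.

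(i) The function $\mathrm{cov}(a,b\mid C)$ is affine in $\beta$, with slope $\mathrm{cov}(a,u\mid C)$. On the set, the function has modulus at most $\epsilon/\sqrt J$ and the slope has modulus at least $\lambda J$.

(ii) Let $K$ be the inverse covariance matrix of $C\cup\{u,z,b\}$. Regress $b$ on $C\cup\{u,z\}$, with coefficients $\gamma$ and residual variance $s$. Then $K_{bz}=-\gamma_z/s$, and $K_{uz}$ equals $\gamma_u\gamma_z/s$ plus a term free of $\beta$. Increasing $\beta$ by $t$ increases $\gamma_u$ by $t$ and changes neither $\gamma_z$ nor $s$. So $K_{uz}$ is affine in $\beta$ with constant slope $-K_{bz}$. On the set,

$$|K_{uz}|\le\epsilon\sqrt{K_{uu}K_{zz}}\le\epsilon/J,\qquad |K_{bz}|\ge\lambda\sqrt{K_{bb}K_{zz}}\ge\lambda\sqrt J.$$

(iii) Write $s_{vw}=\mathrm{cov}(v,w\mid C)$. The function

$$q(\beta)=s_{xy}s_{bb}-s_{xb}s_{yb}=s_{bb}\,\mathrm{cov}(x,y\mid C+b)$$

is quadratic, with leading coefficient $s_{xy}s_{uu}-s_{xu}s_{yu}=s_{uu}\,\mathrm{cov}(x,y\mid C+u)$. On the set, $|q|\le\epsilon/J$ and the leading coefficient has modulus at least $\lambda J^2$. So $\beta$ lies within $\sqrt{\epsilon/(\lambda J^3)}$ of one of the two complex roots. **Q.E.D**

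**Proof of Theorem 1.**

It suffices to treat one component of the mixture, so fix $G$, the error variances and the intervals. Assume $\epsilon<\lambda/4$, since otherwise the bound exceeds $1$.

Take one DAG $H$ from each equivalence class. Let $D_H$ be the set of coefficient vectors for which $\Sigma$ $(\lambda,J,\epsilon)$-supports $H$. Let $U_H$ be the set for which all absolute partial correlations in (S1) are below $\lambda/2$ and all those in (S2) are above $\lambda/2$. By Lemma 2(a) the sets $U_H$ are disjoint. It is therefore enough to show that, for every $H$ incorrect for $G$,

$$\Pr(D_H)\le\frac{24\epsilon}{\sigma\lambda^2J^{3/2}}\,\Pr(U_H).\tag{1}$$

Choose a causal order $\pi$ of $G$ that witnesses incorrectness, and apply Lemma 2(b). Put $u=a$ in case (I) and $u=x$ in case (II). These choices depend only on $G$ and $H$.

In both cases $C^*=R\setminus\{u,b\}$ leaves a short path between $u$ and $b$ in $H$. The regression of $b$ on $R-b$ is its structural equation. So on $D_H$, in natural units,

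$$|\beta_{ub}|=|\rho_{ub.C^*}|\,\frac{\mathrm{sd}(b\mid C^*)}{\mathrm{sd}(u\mid C^*)}\ge\lambda.\tag{2}$$

In particular $D_H$ is empty unless $u\to b$ is in $G$.

Fix all other coefficients, and let $\beta_{ub}$ range over its interval $I$. Suppose that this slice meets $D_H$ at a point $\beta_0$.

*The slice of $D_H$ is small.* Its measure is at most $2\epsilon/(\lambda J^{3/2})$. In case (I) this is Lemma 3(i) with $C=C_{ab}$. In case (II) we have $b\in C_{xy}$, and it is Lemma 3(ii) with $z=y$ and $C=C_{xy}-b$.

*The slice of $U_H$ is large.* By (2), $I$ has length at least $\sigma\lambda$. So the points of $I$ within $h=\sigma\lambda/12$ of $\beta_0$ have measure at least $h$. By Lemma 1, at these points every absolute partial correlation is within $3h\le\lambda/4$ of its value at $\beta_0$. All of them belong to $U_H$.

The ratio of the two measures is at most the factor in (1), and the prior is uniform on the slice. Integrating over the other coefficients proves (1).

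Summing the bound over the dyadic values of $\lambda$ and $J$, we find that $k$-Non-Deception fails with probability at most

$$\frac{24k}{\sigma}\sum_{i\ge1}2^{-i}\sum_{j\ge1}2^{-j/2}<\frac{60k}{\sigma}.$$

**Q.E.D**

**Proof of Theorem 2.**

If $\eta>1/6$, no pair $(\lambda,J)$ qualifies and there is nothing to prove. Otherwise we use the following fact. With probability at least $1-2e^{-t^2/2}$, all singular values of an $n\times p$ standard Gaussian matrix lie within $\sqrt p+t$ of $\sqrt n$ [Davidson, Szarek 2001]. Hence $\hat\Sigma$ is $\eta$-close to $\Sigma$ with probability at least $1-\alpha$. We work on this event. Any qualifying pair has $3\eta\le\lambda$.

(i) If $H$ is returned, Lemma 1(a) shows that $\Sigma$ $(\lambda,J,6\eta)$-supports $H$. Since $6\eta\le k\lambda^3J^2$, the assumption implies that $H$ is correct.

(ii) Lemma 1(a) shows that $\hat\Sigma$ $(2\lambda,2J,3\eta)$-supports $H$.

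The last claim follows because $\eta\to0$ when $\alpha=1/n$. **Q.E.D**

**Proof of Theorem 3.**

Suppose that the tolerances $\epsilon(\lambda,J)$ exist. Run Procedure A with $\alpha=1/n$ and with $k\lambda^3J^2$ replaced by $\min\{\epsilon(\lambda,J),\lambda^3J^2\}$. The proof of Theorem 2 applies unchanged.

Conversely, suppose that for some $\lambda,J$ and every $i$ there is a $(\lambda,J,1/i)$-deceptive model $M_i\in\mathcal A$. Pass to a subsequence along which the true graph and the incorrect supported graph $H$ are constant and the correlation matrices converge to some $\Sigma^*$. By (S3) their inverses have trace at most $p/J$. So $\Sigma^*$ is positive definite, and it $(\lambda,J,0)$-supports $H$.

Under $\Sigma^*$ a complete procedure returns $H$ with probability $q_n\to1$. For fixed $n$, the sample distribution under $M_i$ converges in total variation to that under $\Sigma^*$. The worst case error over $\mathcal A$ is therefore at least $q_n$. **Q.E.D**

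**Proof of Theorem 4.**

We need two more lemmas.

**Lemma 4** Let $\epsilon\le\lambda$, and let $H$ be proposed from $m$ observations. Under a $\sigma$-spread prior, the probability that $H$ is incorrect and is briefly $(\lambda,J,\epsilon)$-supported by $\Sigma$ is at most

$$2p^2\left(\frac{6p}{\sigma\lambda}+\sqrt m\right)\sqrt{\frac{\epsilon}{\lambda J^3}}.$$

**Proof** Fix $G$, the error variances and the intervals. For each incorrect $H$, fix $\pi$, $R$, $b$ and the triple as in the proof of Theorem 1. Define

$$(w,Q)=(c,\ P(c)-b)\ \text{ in case (I)},\qquad (w,Q)=(x,\ C_{xy}-b)\ \text{ in case (II)}.$$

Then $Q\subseteq R\setminus\{b,w\}$, and $w$ is adjacent to $b$ in $H$. Suppose that $\Sigma$ briefly supports $H$, so that $|\rho_{bw.Q}|\ge\lambda$.

*Step 1: some $u\in R\setminus(Q+b)$ has $|\beta_{ub}|>\lambda/(6p)$ in natural units.* Otherwise set all these coefficients to zero. By Lemma 1 this changes $|\rho_{bw.Q}|$ by at most $\lambda/2$. But it makes $X_b$ a linear function of $X_Q$ plus $e_b$, so that $\rho_{bw.Q}=0$. This is a contradiction.

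*Step 2: for every $u\in R\setminus(Q+b)$, brief support includes a pair of inequalities to which Lemma 3 applies.* The pair depends only on $H$, the triple and $u$. All adjacencies below refer to $H$, and all sets lie in $R$ by Lemma 2(b).

In case (II) we have $b\in C_{xy}$ and $u\notin C_{xy}$. Take $C=C_{xy}-b$.

- If $u\in\{x,y\}$, use Lemma 3(ii), with $z$ the other endpoint.
- Otherwise use Lemma 3(iii). The set $C+u$ omits the non-collider $b$, so it leaves a short path between $x$ and $y$.

In case (I) we have $a\in P(c)$ and $u\notin P(c)$.

- If $u$ is not adjacent to $b$, use Lemma 3(i) for the partial correlation of $u$ and $b$ given $C_{ub}$.
- Suppose that $u$ is adjacent to $b$ and is neither equal nor adjacent to $c$. Then $u-b\to c$ is an unshielded non-collider, so $b\in C_{uc}$. Use Lemma 3(ii) with $z=c$ and $C=C_{uc}-b$.
- Otherwise $u=c$, or $c\to u$ in some DAG equivalent to $H$. That DAG contains $a\to c\leftarrow b$, so neither $c$ nor $u$ belongs to $C_{ab}$. Either $a$ is adjacent to $u$, or $a\to c\to u$ is an unshielded non-collider. Thus $C_{ab}$ leaves a short path between $a$ and $u$. Use Lemma 3(i) with $C=C_{ab}$.

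*Step 3: the proposal cannot track a coefficient closely.* Fix an arrow $u\to b$ of $G$ and all other coefficients. Let $\beta=\beta_{ub}$ range over $I$, in units where $\mathrm{var}(u)=\mathrm{var}(e_b)=1$.

Consider the incorrect $H$ whose designated vertex is $b$ and for which $u\in R\setminus(Q+b)$. Let $B_H$ be the set of $\beta\in I$ for which $|\beta|>\lambda/(6p)$ and $\Sigma$ briefly supports $H$. By Step 2, $B_H$ has measure at most $\delta=4\sqrt{\epsilon/(\lambda J^3)}$, which is the largest of the bounds in Lemma 3 because $\epsilon\le\lambda$. If some $B_H$ is nonempty, then $|I|\ge\sigma\lambda/(6p)$.

Let $f_H(\beta)$ be the probability that $H$ is proposed. The score of the $m$ observations for $\beta$ is $\sum_{i\le m}X_{u,i}\,e_{b,i}$, which has mean $0$ and variance $m$. Hence $\sum_H|f_H'(\beta)|\le\sqrt m$. The supremum of $f_H$ on $I$ is at most its average plus $\int_I|f_H'|$. Therefore

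$$\frac1{|I|}\sum_H\int_{B_H}f_H\ \le\ \frac{\delta}{|I|}\big(1+|I|\sqrt m\big)\ \le\ \delta\left(\frac{6p}{\sigma\lambda}+\sqrt m\right).$$

Integrate over the other coefficients and sum over the at most $p^2/2$ arrows of $G$. By Step 1 this covers the event in the lemma. **Q.E.D**

**Lemma 5** Take a prior as in Theorem 4(ii), and suppose that $C$ leaves a short path between $x$ and $y$ in $G$. For an absolute constant $A$,

$$\Pr\big(\text{(S3) holds and }|\rho_{xy.C}|<\lambda\big)\le A\,\frac{\sqrt p}{\ell}\left(\frac{\lambda}{J^5}\right)^{1/6}.$$

**Proof** Let $W$ be the vertex set of the short path, either $\{x,y\}$ or $\{x,c,y\}$, and put $T=C\cup W$. Fix all coefficients except those of arrows into $W$. At most $3p$ coefficients remain free.

By substitution, each $X_v$ with $v\notin W$ is a linear function of $X_W$ plus a linear function $Y_v$ of the errors outside $W$. Neither function involves the free coefficients. Let $D>0$ be the determinant of the covariance matrix of $(Y_v)_{v\in C\setminus W}$, with $D=1$ if this set is empty. Put

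$$F=\det\Sigma_{C+x,\,C+y}\big/D.$$

*$F$ bounds the partial correlation from below.* Under (S3), with unit error variances, all variances are at most $1/J$ and all conditional variances are at least $J$. The variables $X_T$ are a unit triangular transformation of $(X_W,Y_{C\setminus W})$, so $\det\Sigma_T\le DJ^{-3}$. Hence $\det\Sigma_{C+x}$ and $\det\Sigma_{C+y}$ are at most $DJ^{-5}$. This gives $|\rho_{xy.C}|\ge J^5|F|$.

*$F$ is a polynomial of degree at most $6$ in the free coefficients.* The minor is the inner product of the exterior products of the two lists $X_{C+x}$ and $X_{C+y}$. Changing the coefficients into one vertex adds to each variable a fixed multiple of a single random variable, which is linear in the changes. Each exterior product is therefore affine in those changes. So $F$ has degree at most $2$ in the coefficients into each vertex of $W$.

*$F$ has a coefficient equal to $\pm1$.* Set to zero all free coefficients except those on the short path, which we call $\beta_1$ and, if present, $\beta_2$. Then $X_W$ is independent of the $Y_v$, and $\det\Sigma_T=D$. The matrix $K=\Sigma_T^{-1}$ is the inverse covariance matrix of the path model on $W$, padded with zeros, plus a matrix $N$ free of $\beta_1,\beta_2$. By Jacobi's identity for minors, $F$ equals, up to sign,

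- $K_{xy}=N_{xy}-\beta_1$ for a single arrow;
- $K_{xy}=N_{xy}+\beta_1\beta_2$ for a collider;
- $K_{xy}K_{cc}-K_{xc}K_{cy}=N_{xy}K_{cc}-(N_{xc}-\beta_1)(N_{cy}-\beta_2)$ for a non-collider.

In the last case $K_{cc}$ has no term in $\beta_1\beta_2$. In each case the product of the path coefficients therefore appears with coefficient $\pm1$.

*Conclusion.* Expand $F$ in products of the orthonormal Legendre polynomials of the intervals. At most $(3p+1)^6$ products occur, and their monomial coefficients are $O(\ell^{-6})$. By the Cauchy–Schwarz inequality, $(EF^2)^{1/2}$ is at least a constant times $\ell^6/p^3$.

For a polynomial of degree at most $6$ under a log-concave distribution, $\Pr(|F|\le t\,(EF^2)^{1/2})\le A't^{1/6}$ with an absolute constant $A'$ [Carbery, Wright 2001, Theorem 8]. Applying this to the event $|F|<\lambda/J^5$ proves the lemma. **Q.E.D**

We can now finish the proof of Theorem 4. Take $\lambda=c_0J^5(\alpha\ell/p^7)^6$, with $c_0$ a small absolute constant. Apply Lemma 5, with $3\lambda$ in place of $\lambda$, to the at most $p^6$ instances of (S2) in the brief support of $G$. It shows that, except with probability $\alpha$, if (S3) holds with constant $4J$ then $\Sigma$ briefly $(3\lambda,4J,0)$-supports $G$.

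Choose $n\ge m$ so large that $\epsilon=6\eta$ is at most $\lambda$ and the bound of Lemma 4 is at most $\alpha$. A polynomial $n$ suffices. Except with probability $\alpha$, $\hat\Sigma$ is $\eta$-close to $\Sigma$.

On that event, Lemma 1(a) shows that every accepted graph is briefly $(\lambda,J,6\eta)$-supported by $\Sigma$. Together with Lemma 4 this proves (i). It also shows that a proposal briefly $(3\lambda,4J,0)$-supported by $\Sigma$ is accepted. Since brief support depends only on the equivalence class, this proves (ii). **Q.E.D**
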